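\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\fl}{\mathrm{flat}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ad}{Ad}

\title{A Free Lunch from Symmetries:\\ Renormalized Entropy and Stein's Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter symmetries bias a noisily trained network towards simple functions. Does this bias improve its predictions, and what does it cost when the target is not simple? We answer these questions for the renormalized entropy of Portilheiro et al., the bias left in the Langevin equilibrium as weight decay is removed. For a range of linear networks it costs nothing. Under Gaussian label noise, their expected test error is strictly below that of the one-layer model for every teacher, every spanning set of training inputs, every non-zero test input, every noise level and every temperature. We classify the linear networks, of all depths and widths, whose entropy never increases the error. A two-layer network with several outputs qualifies exactly when its hidden layer is wider than its input, so the square network fails by one neuron. The mechanism is Stein's paradox: the renormalized volume of the symmetry fibers is a superharmonic function. We extend the guarantee to other regularizers, and to the fitted values of a class of deep leaky ReLU networks. We also show that the entropy adapts to the unknown rank of the teacher, attaining the minimax error with the optimal constant as the output dimension grows.
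\end{abstract}

\section{Introduction}
A neural network represents each function with many parameter vectors, and noisy training favors the functions that have more of them. \citet{portilheiro} made this precise for non-compact symmetries, where every function has infinite parameter volume. They remove the weight decay $\lambda$ from the Langevin equilibrium at temperature $T$, and divide out a common divergence. For a linear network with end-to-end matrix $W$ and loss $\ell$, the result has the form
\begin{align*}
\lim_{\lambda\to0}p_{\lambda,T}(W)\propto e^{-\ell(W)/T}\,\Omega(W).
\end{align*}
They call $\log\Omega$ the \emph{renormalized entropy}, compute it for square two-layer networks, and find that it pulls the small singular values of $W$ towards zero. Does this simplicity bias make the network a better predictor?

One expects a trade-off. A preference for low rank should help when the teacher has low rank and hurt when it does not, and guarantees for implicit regularization usually assume a simple teacher. The entropy can certainly hurt: in ReLU networks it can force the output to zero, whatever the data say \citep{portilheiro}.

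We show that for many architectures there is no trade-off. The entropy lowers the test error for \emph{every} teacher. Statisticians know this phenomenon as Stein's paradox \citep{james}, and obtain it by designing superharmonic priors \citep{stein}. We find that the symmetries of an overparameterized network produce such a prior with no design or tuning, and we determine exactly when they do. For example, take $n\ge2$ inputs, $n$ outputs, and hidden layers of width $h$. The entropy strictly helps in every problem precisely when
\begin{align*}
n+1\le h\le 2n-2\quad\text{at depth two},\qquad\qquad \tfrac43n\le h\le 2n-2\quad\text{at depth at least }n.
\end{align*}
Narrower networks are harmed in some problems. Wider ones have no entropic bias at all.

We contribute the following:
\begin{itemize}
\item a necessary and sufficient condition on the widths of a linear network for its entropy never to increase the test error (\cref{thm:main}), derived from a formula for $\Omega$ at any depth;
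\item a sufficient condition that holds across a large class of regularizers, and that extends to nonlinear features (\cref{thm:general,cor:leaky});
\item a bound on the size of the gain, which shows that the entropy adapts to the rank of the teacher (\cref{thm:rank}).
\end{itemize}
We know of no earlier classification of this kind for the exact Gibbs distribution of a deep network.

\section{Theoretical framework}
\label{sec:theory}

\paragraph{Langevin equilibrium} A linear network of depth $D\ge2$ has parameters $\theta=(W_1,\dots,W_D)\in\R^N$ with $W_d\in\R^{n_d\times n_{d-1}}$, and represents $W=\pi(\theta)=W_D\cdots W_1$. We write
\begin{align*}
m=n_0,\qquad p=n_D,\qquad q=\min(m,p),\qquad h=\min_{0<d<D}n_d.
\end{align*}
All norms are Euclidean or Frobenius. The training inputs are the columns of a matrix $X$, and we assume that $S=XX^\top$ is invertible. The labels are $y=W_*X+\sigma\Xi$, where the \emph{teacher} $W_*$ is arbitrary, $\sigma\ge0$, and $\Xi$ has independent standard Gaussian entries. The loss is $\ell(W)=\frac12\|WX-y\|^2$. Its minimizer is the least squares estimate $Y=yX^\top S^{-1}$, whose rows are independent Gaussians with covariance $\sigma^2S^{-1}$, and $\E Y=W_*$.

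Langevin dynamics on $\ell(\pi(\theta))+\frac\lambda2\|\theta\|^2$ at temperature $T>0$ has an equilibrium in which $W$ has law proportional to $e^{-\ell(W)/T}\nu_\alpha(dW)$. Here $\alpha=\lambda/T$, and $\nu_\alpha$ is the law of $\pi(\theta)$ for $\theta\sim\mathcal N(0,\alpha^{-1}I_N)$.

\paragraph{Test error} For a measure $\nu$ on $\R^{p\times m}$, let $\langle\cdot\rangle$ be the average under the probability measure proportional to $e^{-\ell/T}\nu$, and let $\E$ average over the labels. At a test input $x$, the errors of an equilibrium sample and of the equilibrium mean are
\begin{align*}
\Err(x)=\E\big\langle\|(W-W_*)x\|^2\big\rangle,\qquad \bar\Err(x)=\E\big\|(\langle W\rangle-W_*)x\big\|^2.
\end{align*}
We write $\Err_\lambda,\bar\Err_\lambda$ when $\nu=\nu_{\lambda/T}$. Our baseline is the unregularized one-layer model, which has no parameter symmetry. Its $\nu$ is Lebesgue measure, its mean is $Y$, and
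\begin{align*}
\Err_\fl(x)=p(\sigma^2+T)\,x^\top S^{-1}x,\qquad \bar\Err_\fl(x)=p\sigma^2\,x^\top S^{-1}x.
\end{align*}
We call an architecture \emph{safe} if
\begin{align*}
\limsup_{\lambda\to0}\Err_\lambda(x)\le\Err_\fl(x)\qquad\text{for all }W_*,\ X,\ x,\ \sigma\ge0,\ T>0.
\end{align*}
Since $X$ and $x$ are arbitrary, the guarantee survives any shift between training and test inputs.

\paragraph{Stein's identity} Call $\nu$ \emph{tempered} if $0<\nu(\|W\|\le1)<\infty$ and $\nu(\|W\|\le R)\le CR^C\nu(\|W\|\le1)$ for some $C$ and all $R\ge1$. Then
\begin{align}
\label{eq:moment}
\big\langle\|W\|^2\big\rangle\le C'(1+\|Y\|^2),
\end{align}
with $C'$ depending only on $C,S,T$. To see this, bound the normalizing integral below by its part on the unit ball. For large $A$, the Gaussian tail on $\|W\|>A(1+\|Y\|)$ is smaller than this lower bound. The estimate justifies the integrations by parts below.

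For $z\in\R^m$, let $\nabla_zF(W)$ and $\Delta_zF(W)$ be the gradient and Laplacian at $u=0$ of the function $u\mapsto F(W+uz^\top)$ on $\R^p$. Define the smoothed volume
\begin{align*}
M(Y)=\int e^{-\Tr((W-Y)S(W-Y)^\top)/2T}\,\nu(dW).
\end{align*}
The next lemma is the calculation of \citet{stein}, carried out at a general temperature.

\begin{lemma}
\label{lem:stein}
For tempered $\nu$ and $z=S^{-1}x$,
\begin{align*}
\Err(x)-\Err_\fl(x)&=\E\Big[T(T+2\sigma^2)\frac{\Delta_zM}{M}-2T\sigma^2\|\nabla_z\log M\|^2\Big],\\
\bar\Err(x)-\bar\Err_\fl(x)&=\E\Big[2T\sigma^2\frac{\Delta_zM}{M}-T(2\sigma^2-T)\|\nabla_z\log M\|^2\Big].
\end{align*}
\end{lemma}
\begin{proof}
Differentiating under the integral gives
\begin{align}
\label{eq:tweedie}
\langle(W-Y)x\rangle=T\nabla_z\log M,\qquad \big\langle\|(W-Y)x\|^2\big\rangle=pT\,x^\top S^{-1}x+T^2\frac{\Delta_zM}{M}.
\end{align}
The covariance of row $i$ of $Y$ with $(Yx)_i$ is $\sigma^2z$. Gaussian integration by parts therefore gives
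\begin{align*}
\E\big[(Y-W_*)x\cdot\nabla_z\log M\big]=\sigma^2\,\E\,\Delta_z\log M=\sigma^2\,\E\Big[\frac{\Delta_zM}{M}-\|\nabla_z\log M\|^2\Big].
\end{align*}
Write $W-W_*=(W-Y)+(Y-W_*)$ and expand the squares.
\end{proof}

\paragraph{Superharmonic volume} Following \citet{matsuda22}, a lower semicontinuous $F:\R^{p\times m}\to[0,\infty]$ is \emph{matrix superharmonic} if, for all $W$ and $z$, the average of $F(W+uz^\top)$ over unit vectors $u$ is at most $F(W)$. Positive mixtures preserve this property, as does the substitution $W\mapsto WQ$ for orthogonal $Q$.

\begin{lemma}
\label{lem:super}
Let $\nu$ be tempered with a matrix superharmonic density. Then $\Err(x)\le\Err_\fl(x)$, and $\bar\Err(x)\le\bar\Err_\fl(x)$ if $T\le2\sigma^2$. Both inequalities are strict unless $\nu$ is invariant under all translations $W\mapsto W+uz^\top$, where $z=S^{-1}x$.
\end{lemma}
\begin{proof}
The mean value inequality makes the distribution $-\Delta_z\nu$ a non-negative measure, and $-\Delta_zM$ is its convolution with a Gaussian. So $\Delta_zM$ is either negative everywhere or identically zero, and \cref{lem:stein} applies. In the second case $u\mapsto M(Y+uz^\top)$ is positive and harmonic, hence constant. Gaussian convolution is injective on tempered distributions, so $\nu$ has the same invariance.
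\end{proof}

By \eqref{eq:tweedie}, the mean training loss of such a model is also at most that of the baseline, on every data set. No finite measure can offer these guarantees. At $\sigma=0$ they force $\Delta_zM\le0$ everywhere, while a finite $\nu$ has $\int\Delta_zM\,dY=0$. Then $M$ would be constant along affine subspaces, and so not integrable. Removing the weight decay is therefore essential.

\section{Two-layer networks}
At depth two the mechanism can be seen without computing the entropy.

\begin{proposition}
\label{prop:two}
If $D=2$ and $h\ge m+1$, then for every $\lambda>0$ and every teacher,
\begin{align*}
\Err_\lambda(x)\le\Err_\fl(x)+\lambda^2\Big(1+\frac{2\sigma^2}{T}\Big)\|S^{-1}x\|^2.
\end{align*}
In particular, the network is safe.
\end{proposition}
\begin{proof}
Under $\nu_\alpha$ and given $W_1$, the rows of $W$ are independent centered Gaussians with covariance $K=W_1^\top W_1/\alpha$. This matrix has the Wishart density
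\begin{align*}
\varrho(K)\propto(\det K)^{(h-m-1)/2}\,e^{-\alpha^2\Tr K/2}\,\mathbf 1\{K\succ0\}.
\end{align*}
Adding $\sqrt t\,uz^\top$ to $W$, with $u$ an independent standard Gaussian vector, replaces $K$ by $K+tzz^\top$. The power of the determinant is non-negative, so $\varrho(K-tzz^\top)\le e^{\alpha^2t\|z\|^2/2}\varrho(K)$. Hence $\E_uM(Y+\sqrt t\,uz^\top)\le e^{\alpha^2t\|z\|^2/2}M(Y)$. Differentiating at $t=0$ gives $\Delta_zM\le\alpha^2\|z\|^2M$. Now apply \cref{lem:stein}.
\end{proof}

At $h=m$ the power of the determinant is $-1/2$ and the argument breaks down. We will see that the conclusion fails too when $p\ge2$, and that depth moves the threshold.

\section{Deep linear networks}
\label{sec:deep}

\paragraph{The entropy} Suppose $h\ge m$. List the integers $n_d+i$, for $1\le d\le D$ and $i\ge0$, with multiplicity. Call the $m$ smallest the \emph{levels}, and order them as $l_1\ge\dots\ge l_m$. This filling rule is known to govern the codimension of $\{\pi=0\}$ \citep{lehalleur,tian}. Define the \emph{exponents}
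\begin{align*}
a_j=p+m-j-l_j,\qquad \kappa=a_1+\dots+a_m.
\end{align*}
Consecutive levels differ by at most one, so $a_j-a_{j+1}\in\{0,1\}$. Also $a_m=\max(p-h,0)$. If $p\le m$, the lowest levels are $p,p+1,\dots,m$, so $a_j=0$ for $j\ge p$. All exponents vanish exactly when $h\ge m+p-1$.

Let $G_j(W)$ be the Gram determinant of the first $j$ columns of $W$, with $G_0=1$. Then $\rho_j=(G_j/G_{j-1})^{1/2}$ is the distance from column $j$ to the span of the earlier columns. For $b=(b_1,\dots,b_q)$, extended by zeros, put
\begin{align*}
P_b(W)=\prod_{j\le q}\rho_j(W)^{-b_j}=\prod_{j\le q}G_j(W)^{-(b_j-b_{j+1})/2}.
\end{align*}

\begin{proposition}
\label{prop:entropy}
Let $h\ge m$. As $\alpha\to0$, suitable multiples of $\nu_\alpha$ converge vaguely to $\Omega(W)\,dW$, where
\begin{align*}
\Omega(W)=\int_{O(m)}P_a(WQ)\,dQ
\end{align*}
and $dQ$ is Haar probability measure. The errors $\Err_\lambda,\bar\Err_\lambda$ converge to those of $\Omega(W)\,dW$.
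\end{proposition}

The proof, in \cref{app:entropy}, reads $\Omega$ off the symmetry group and evaluates no fiber integral. For square two-layer networks it recovers the Grassmannian formula of \citet{portilheiro}.

\paragraph{The classification} Safety comes down to one inequality between the exponents.

\begin{theorem}
\label{thm:main}
A linear network is safe if and only if $h\ge m$ and
\begin{align}
\label{eq:criterion}
a_1+\dots+a_m\le a_1(p-1-a_1).
\end{align}
If it is safe and $h\le m+p-2$, then for all $W_*$, $X$, $\sigma\ge0$, $T>0$ and $x\ne0$,
\begin{align*}
\lim_{\lambda\to0}\Err_\lambda(x)<\Err_\fl(x).
\end{align*}
If also $T\le2\sigma^2$, its mean strictly beats least squares: $\lim_{\lambda\to0}\bar\Err_\lambda(x)<\bar\Err_\fl(x)$.
\end{theorem}
\begin{proof}
See \cref{app:criterion}.
\end{proof}

\begin{corollary}
\label{cor:widths}
\begin{enumerate}
\item[(a)] A two-layer network with $p\ge2$ is safe if and only if $h\ge m+1$.
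\item[(b)] A network of any depth is safe if $h\ge2m$.
\item[(c)] If $m=p=n\ge2$, all hidden widths equal $h$, and $D\ge n$, the network is safe if and only if $h\ge4n/3$.
\end{enumerate}
\end{corollary}

Inserting a hidden layer of width at least $m$ can only lower the levels and raise the exponents. Depth thus strengthens the bias, and by (a) and (c) it can make a safe network unsafe.

\paragraph{Square networks} An unsafe network loses to the baseline for some temperature and noise level. For the square networks studied by \citet{portilheiro}, no choice of temperature avoids this, and neither does averaging.

\begin{proposition}
\label{prop:square}
Let $h=m\ge p\ge2$, at any depth, and let $S=I$. For every $T>0$ and $\sigma\ge0$ there are a teacher and a test input with $\lim_{\lambda\to0}\Err_\lambda(x)>\Err_\fl(x)$ and $\lim_{\lambda\to0}\bar\Err_\lambda(x)>\bar\Err_\fl(x)$.
\end{proposition}

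\paragraph{Whitened data} When $S=I$, the total error $\E\langle\|W-W_*\|^2\rangle$ is unchanged by transposing the problem. We may then apply \cref{thm:main} to the reversed network. So the entropy never increases the total error if $D=2$ and $h>\min(m,p)$, or if $h\ge2\min(m,p)$ at any depth. With a scalar output and $h\le m$, we get $\Omega(w)=\|w\|^{h-m}$. At width two this is exactly Stein's harmonic prior.

\section{Homogeneous neural networks}
\label{sec:homog}
The renormalized entropy can depend on the regularizer that is being removed \citep{portilheiro}. Its benefit is more robust, and this lets us treat some nonlinear networks.

Call a probability density $\psi$ on the parameter space of a linear network \emph{admissible} if:
\begin{enumerate}
\item[(i)] $(1+\|\theta\|)^s\psi(\theta)$ is bounded for every $s$, and $\psi$ is bounded away from zero near the origin;
\item[(ii)] $\psi$ is invariant under $W_D\mapsto OW_D$ for orthogonal $O$;
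\item[(iii)] $\psi$ is continuous, or else it is continuous wherever $W_1$ has no zero entry and $\min_{d\ge2}n_d\le n_1+m-2$.
\end{enumerate}
Let $\nu^\psi_\epsilon$ be the law of $\pi(\xi)/\epsilon$ for $\xi\sim\psi$. Removing a homogeneous regularizer $R$ corresponds to $\psi\propto e^{-R}$ and $\epsilon\to0$. The layers need not be independent under $\psi$.

\begin{theorem}
\label{thm:general}
Suppose $h\ge2m$, or $D=2$ and $h\ge m+1$. For every admissible $\psi$ and all $W_*,X,x,\sigma,T$, the errors of $\nu^\psi_\epsilon$ satisfy
\begin{align*}
\limsup_{\epsilon\to0}\Err(x)\le\Err_\fl(x),\qquad\text{and}\qquad\limsup_{\epsilon\to0}\bar\Err(x)\le\bar\Err_\fl(x)\ \text{ if }T\le2\sigma^2.
\end{align*}
If $h\le m+p-2$, the corresponding inequalities for the errors summed over a basis of test inputs are strict.
\end{theorem}

To apply this to a nonlinear network, let its last hidden representation of the training set play the role of $W_1$. Then $m$ is the sample size and $W$ is the matrix of fitted values.

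\begin{corollary}
\label{cor:leaky}
Let $f(x)=A_{L+1}\phi(A_L\cdots\phi(A_1x))\in\R^p$, where $\phi(t)=\max(t,\beta t)$ with $0<\beta<1$. Train on $m$ linearly independent inputs $x_i$, with squared loss $\frac12\sum_i\|f(x_i)-y_i\|^2$ and weight decay $\lambda$ on all layers. Let $y_i=f_*(x_i)+\sigma\xi_i$, with $f_*$ any function and the $\xi_i$ independent standard Gaussians. Suppose the hidden widths satisfy
\begin{align*}
h_l\ge h_{l+1}+m\quad(l<L),\qquad h_L>m,\qquad|p-h_L|\le m-2.
\end{align*}
Then for all $T>0$ and $\sigma\ge0$,
\begin{align*}
\limsup_{\lambda\to0}\ \E\Big\langle\sum_i\|f(x_i)-f_*(x_i)\|^2\Big\rangle<mp(\sigma^2+T).
\end{align*}
If $T\le2\sigma^2$, the same upper limit for the mean $\langle f\rangle$ is below $mp\sigma^2$, the error of the labels themselves.
\end{corollary}

Both results are proved in \cref{app:general}. At $\beta=0$ the same network undergoes the heat death of \citet{portilheiro} on the training set, and its error is unbounded over teachers. For these shapes, any positive leak turns the entropy into an improvement for all teachers.

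\section{Simplicity bias and low-rank teachers}
The gain is large when the teacher is simple. For $0\le r<q$, let $\kappa_r=\sum_{j>r}a_j$, and let $\tau_r$ be the squared distance from $W_*$ to the matrices of rank at most $r$.

\begin{theorem}
\label{thm:rank}
Consider a safe linear network with $S=I$ and $T=\sigma^2$. For every teacher and every $0\le r<q$,
\begin{align*}
\lim_{\lambda\to0}\E\|\langle W\rangle-W_*\|^2\le\sigma^2mp-\frac{\sigma^4\kappa_r^2}{\sigma^2p(m-r)+\tau_r}\le\sigma^2\big(rp+2h(m-r)\big)+\tau_r.
\end{align*}
\end{theorem}
\begin{proof}
See \cref{app:rank}.
\end{proof}

Least squares has error $\sigma^2mp$. Over teachers of rank at most $r\ge1$, every estimator has worst-case error at least $\sigma^2rp$, since even with the row space given it must estimate $rp$ free Gaussian means. The network matches this up to a factor $1+2hm/(rp)$, for all $r$ at once. For fixed $m$ and $h$, the factor tends to one as $p$ grows.

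The gain remains a constant fraction of the error when $m=p=n$ is large. For $D=2$ and $h=n+1$ we have $\kappa_r=\lfloor(n-r-1)^2/4\rfloor$. On teachers of rank $o(n)$, the entropy then removes at least $1/16-o(1)$ of the least squares error.

\section{Discussion and related work}
The renormalized entropy, its square two-layer formula and its reading as a simplicity bias are due to \citet{portilheiro}. They do not study its effect on prediction error. Low-rank bias has also been studied for gradient descent \citep{gunasekar,arora}, where the aim is to recover a low-rank teacher. Our comparison holds for teachers of any rank.

The link between superharmonic priors and uniformly smaller risk is due to \citet{stein}. For matrices, \citet{efron} introduced singular value shrinkage, and \citet{matsuda15} found the corresponding prior $\det(W^\top W)^{-(p-m-1)/2}$. \citet{matsuda22} defined matrix superharmonicity, proved the non-strict form of \cref{lem:super} for the mean at $T=\sigma^2$, and verified the property for a range of determinant powers. Those powers are the case of equal exponents in \cref{prop:entropy}. Further superharmonic matrix priors appear in \citet{tsukuma}, who use Gaussian covariance mixtures as \cref{prop:two} does, and in \citet{li}. In these works the prior is chosen to be superharmonic. Here the architecture determines it.

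The closest results on networks come from singular learning theory. \citet{watanabe} studied a model with one hidden unit and a teacher near the singularity. They found a Bayes generalization error below that of a regular model once the input dimension exceeds three. \citet{nakajima} related the variational Bayes approximation of two-layer linear networks to James--Stein shrinkage. We treat the exact Gibbs distribution at all depths, widths and temperatures. The rate at which the fiber volume diverges is known from \citet{aoyagi}, \citet{lehalleur} and \citet{tian}, and we use it as an input. The rate fixes only $\kappa$, whereas safety depends on the shape of $\Omega$.

Our results have three main limitations. They concern the equilibrium as $\lambda\to0$, and make no claim about unregularized dynamics or SGD. The converse in \cref{thm:main} ranges over all temperatures, noise levels and test inputs, and more architectures may qualify under a weaker requirement, as the one-unit example suggests. Finally, \cref{cor:leaky} controls the error only at the training inputs. Whether the entropy of a nonlinear network can give a similar guarantee at new inputs remains open.

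\begin{thebibliography}{99}
\bibitem[Aoyagi(2024)]{aoyagi} M.~Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. \emph{Neural Networks}, 172, 2024.
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, N.~Cohen, W.~Hu and Y.~Luo. Implicit regularization in deep matrix factorization. \emph{NeurIPS}, 2019.
\bibitem[Efron and Morris(1972)]{efron} B.~Efron and C.~Morris. Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika}, 59, 1972.
\bibitem[Gabriel(1972)]{gabriel} P.~Gabriel. Unzerlegbare Darstellungen I. \emph{Manuscripta Mathematica}, 6, 1972.
\bibitem[Gunasekar et~al.(2017)]{gunasekar} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur and N.~Srebro. Implicit regularization in matrix factorization. \emph{NeurIPS}, 2017.
\bibitem[Helgason(1984)]{helgason} S.~Helgason. \emph{Groups and Geometric Analysis}. Academic Press, 1984.
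\bibitem[James and Stein(1961)]{james} W.~James and C.~Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.
\bibitem[Li et~al.(2024)]{li} X.~Li, T.~Matsuda and F.~Komaki. Matrix norm shrinkage estimators and priors. arXiv:2406.06137, 2024.
\bibitem[Matsuda and Komaki(2015)]{matsuda15} T.~Matsuda and F.~Komaki. Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika}, 102, 2015.
\bibitem[Matsuda and Strawderman(2022)]{matsuda22} T.~Matsuda and W.~E. Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika}, 109, 2022.
\bibitem[Nakajima and Watanabe(2007)]{nakajima} S.~Nakajima and S.~Watanabe. Variational Bayes solution of linear neural networks and its generalization performance. \emph{Neural Computation}, 19, 2007.
\bibitem[Pepin Lehalleur and Rim\'anyi(2024)]{lehalleur} S.~Pepin Lehalleur and R.~Rim\'anyi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.
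\bibitem[Portilheiro et~al.(2026)]{portilheiro} V.~Portilheiro, S.~Liebana, A.~Saxe and P.~Orbanz. Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889, 2026.
\bibitem[Stein(1981)]{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1981.
\bibitem[Tian(2026)]{tian} J.~Tian. Small-ball asymptotics of Gaussian matrix products: open Fermi shells and the Grassmannian. arXiv:2611.22414, 2026.
\bibitem[Tsukuma and Kubokawa(2017)]{tsukuma} H.~Tsukuma and T.~Kubokawa. Proper Bayes and minimax predictive densities for a matrix-variate normal distribution. arXiv:1703.10393, 2017.
\bibitem[Watanabe and Amari(2003)]{watanabe} S.~Watanabe and S.~Amari. Learning coefficients of layered models when the true distribution mismatches the singularities. \emph{Neural Computation}, 15, 2003.
\end{thebibliography}

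\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Proofs}

\subsection{Deep linear network entropy}
\label{app:entropy}
Throughout this subsection $h\ge m$. Let $\psi_0$ be the standard Gaussian density, so that $\nu_\alpha=\nu^{\psi_0}_\epsilon$ with $\epsilon=\alpha^{D/2}$.

\paragraph{Rank profiles} If $\pi(\theta)=0$, put $r_d=\operatorname{rank}(W_d\cdots W_1)$, with $r_0=m$ and $r_D=0$. The \emph{profile} of $\theta$ is the vector of rank drops $k_d=r_{d-1}-r_d$. Every $k\in\mathbb Z_{\ge0}^D$ with sum $m$ occurs. Restricted to the image of the earlier layers, $W_d$ is an $n_d\times r_{d-1}$ matrix of rank $r_d$. So the parameters with profile $k$ have codimension
\begin{align*}
c(k)=\sum_dk_d(n_d-r_d)=\sum_d\sum_{0\le i<k_d}(n_d+i)-\binom m2.
\end{align*}
The minimum is $c=mp-\kappa$. It is attained exactly when the numbers $n_d+i$ in the double sum are the levels, and we then call $k$ \emph{optimal}.

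Say that an index $j$ lies in \emph{block $d$} if $m-r_{d-1}<j\le m-r_d$, and in that case set
\begin{align*}
b_j(k)=p-n_d+r_d.
\end{align*}
For $j\le q$ we have $b_j\le p-j$. Indeed $n_d-r_d\ge m-r_d\ge j$ if $d<D$, and $b_j=0$ if $d=D$. Integrating the columns from last to first, we see that $P_{b(k)}$ is locally integrable.

As $j$ runs through block $d$, the number $p+m-j-b_j$ runs through $n_d+k_d-1,\dots,n_d$. So for optimal $k$, the numbers $b_j+j$ are a permutation of the numbers $a_j+j$. If $p<m$, optimality also forces $k_D\ge m-p$, so $b_j=a_j=0$ for $j>q$.

\paragraph{Results used} We rely on three known facts.
\begin{enumerate}
\item[(F1)] For $\xi\sim\psi_0$, the probability $V(\epsilon)=\Pr(\|\pi(\xi)\|\le\epsilon)$ is asymptotic as $\epsilon\to0$ to $A\epsilon^c(\log1/\epsilon)^s$, for some $A>0$ and $s\ge0$. Here $c$ is the codimension of $\{\pi=0\}$. See \citet[Theorem C(ii) and Proposition 2.9]{tian}. The exponent is due to \citet{aoyagi} and \citet{lehalleur}.
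\item[(F2)] Every chain of linear maps $\R^{n_0}\to\dots\to\R^{n_D}$ is a direct sum of \emph{intervals} $0\to\R\xrightarrow{1}\cdots\xrightarrow{1}\R\to0$ \citep{gabriel}.
\item[(F3)] For $W\in\R^{p\times q}$ of rank $q$, the spherical function
\begin{align*}
\Omega_b(W)=\int_{O(q)}P_b(WQ)\,dQ
\end{align*}
is a symmetric function of $b_1+1,\dots,b_q+q$ \citep[Chapter IV, Theorem 4.3]{helgason}.
\end{enumerate}

\begin{lemma}[Limit points]
\label{lem:limit}
Let $\psi$ be admissible. Every sequence $\epsilon\to0$ has a subsequence along which $\nu^\psi_\epsilon/V(\epsilon)$ converges vaguely to a non-zero measure $\nu$ with density
\begin{align}
\label{eq:mixture}
\sum_{k\ \mathrm{optimal}}\ \int_{O(m)}P_{b(k)}(WQ)\,\mu_k(dQ),
\end{align}
for some finite measures $\mu_k\ge0$. This density is homogeneous of degree $-\kappa$. Along the subsequence, the errors $\Err,\bar\Err$ converge to those of $\nu$.
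\end{lemma}

We deduce the proposition first.

\begin{proof}[Proof of \cref{prop:entropy}]
For $\psi=\psi_0$, any limit $\nu$ is invariant under $W\mapsto WQ$. We may therefore replace each $\mu_k$ by a multiple of Haar measure. If $p\ge m$, then (F3) shows that every term of \eqref{eq:mixture} is a multiple of $\Omega$.

Suppose $p<m$. By invariance it suffices to consider $W=[W',0]$ with $W'$ of size $p\times p$. The upper left $p\times p$ corner of a Haar matrix has a left-invariant law. So it factors as $Q'R'$, with $Q'$ Haar in $O(p)$ and independent of the upper triangular $R'$. Since $P_b(W'Q'R')=P_b(W'Q')P_b(R')$,
\begin{align}
\label{eq:corner}
\int_{O(m)}P_b([W',0]Q)\,dQ=\E[P_b(R')]\;\Omega_b(W').
\end{align}
The constant is finite when $P_b$ is locally integrable. This holds for $b=b(k)$, and also for $b=a$, because $l_j\ge m$ for $j\le q$. Now (F3) applies as before.

Thus every limit point is a multiple of $\Omega\,dW$. The multiple is fixed by $\nu(\|W\|\le1)=1$, so the whole family converges.
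\end{proof}

For $D=2$ and all widths $n$, an optimal $b(k)$ has $\lfloor n/2\rfloor$ entries equal to $\lceil n/2\rceil$, followed by zeros. This is the formula of \citet{portilheiro}.

\begin{proof}[Proof of \cref{lem:limit}]
The idea is to take the limit before applying the weight $\psi$, so that the full symmetry group still acts.

\emph{Step 1: a joint limit.} Let $\Lambda_\epsilon$ be the image of $d\theta/V(\epsilon)$ under $\theta\mapsto(\theta,\pi(\theta)/\epsilon)$. For $R\ge1$, rescaling $\theta$ by $R$ gives
\begin{align}
\label{eq:growth}
\Lambda_\epsilon(\|\theta\|\le R,\ \|W\|\le R)\le\frac{R^N\operatorname{vol}\{\|\theta\|\le1,\ \|\pi(\theta)\|\le\epsilon\}}{V(\epsilon)}\le CR^N.
\end{align}
Pass to a subsequence with a vague limit $\Lambda$, which is supported on $\{\pi=0\}\times\R^{p\times m}$. By \eqref{eq:growth}, convergence extends to rapidly decaying test functions that are continuous $\Lambda$-almost everywhere. In particular, (F1) gives
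\begin{align}
\label{eq:ball}
\int\psi_0(\theta)\,\mathbf 1\{\|W\|\le R\}\,d\Lambda=R^c\qquad\text{for all }R>0.
\end{align}
The group $G=\prod_{d=0}^D\mathrm{GL}(n_d)$ acts by $W_d\mapsto g_dW_dg_{d-1}^{-1}$ and $W\mapsto g_DWg_0^{-1}$. Let $J(g)$ be the absolute determinant of its action on $\theta$. Since $\pi$ is equivariant, $\Lambda_\epsilon(gB)=J(g)\Lambda_\epsilon(B)$ for Borel sets $B$, and $\Lambda$ inherits this identity.

\emph{Step 2: restriction to an orbit.} By (F2), $\{\pi=0\}$ is a finite union of $G$-orbits, each locally closed. Fix an orbit $\mathcal O=G\theta$, with stabilizer $H$, and let $\Lambda_{\mathcal O}$ be the restriction of $\Lambda$ to $\mathcal O\times\R^{p\times m}$. Using left Haar measure $d\gamma$ on $H$, lift it to a Radon measure on $G\times\R^{p\times m}$ by
\begin{align*}
\int F\,d\tilde\Lambda=\int\Big(\int_HF\big(g\gamma,(g\gamma)^{-1}W\big)\,d\gamma\Big)\,\Lambda_{\mathcal O}(d(g\theta),dW).
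\end{align*}
Left translation of the first factor multiplies $\tilde\Lambda$ by $J$. Uniqueness of Haar measure gives $\tilde\Lambda=J(g)\,dg\otimes\omega$ for a Radon measure $\omega$. Choose a continuous $\chi\ge0$ on $G$ with $\int_H\chi(g\gamma)\,d\gamma=1$ for all $g$. Then
\begin{align}
\label{eq:induced}
\int F\,d\Lambda_{\mathcal O}=\int_G\chi(g)J(g)\int F(g\theta,gW)\,\omega(dW)\,dg.
\end{align}
For $\gamma\in H$, the map $(g,W)\mapsto(g\gamma,\gamma^{-1}W)$ multiplies the $\tilde\Lambda$-measure of a set by the modular factor $|\det\Ad_H\gamma|^{-1}$. As $G$ is unimodular, this means
\begin{align}
\label{eq:multiplier}
\omega(\gamma B)=J(\gamma)\,|\det\Ad_H\gamma|\;\omega(B).
\end{align}

\emph{Step 3: the stabilizer performs column operations.} Choose $\theta\in\mathcal O$ to be a direct sum of intervals in the standard bases, and let $k$ be its profile. Input coordinate $j$ starts an interval $I_j$. Order the inputs so that, for $j$ in block $d$, the interval $I_j$ occupies layers $0,\dots,d-1$. None of these intervals reaches the output layer.

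For $i<j$, the interval $I_i$ is a quotient of $I_j$. Adding a multiple of the quotient map to the identity gives a unipotent element of $H$. It acts on $W$ by adding a multiple of column $i$ to column $j$, and by \eqref{eq:multiplier} it preserves $\omega$.

Next let $\gamma\in H$ multiply $I_j$ by $s>0$ and fix the other summands, where $j$ is in block $d$. With $n_{-1}=0$,
\begin{align*}
J(\gamma)=s^{\sum_{i=0}^{d-1}(n_{i-1}-n_{i+1})}=s^{m-n_{d-1}-n_d}.
\end{align*}
The Lie algebra of $H$ is the space $\Hom(\theta,\theta)$ of chain maps, so $\det\Ad_H\gamma=s^{\dim\Hom(\theta,I_j)-\dim\Hom(I_j,\theta)}$. A chain map $\theta\to I_j$ is specified by an arbitrary linear functional on $\R^{n_{d-1}}$. A chain map $I_j\to\theta$ is specified by a vector in $\ker(W_d\cdots W_1)$. The two dimensions are therefore $n_{d-1}$ and $m-r_d$, and the multiplier in \eqref{eq:multiplier} is $s^{r_d-n_d}$. This $\gamma$ divides column $j$ of $W$ by $s$.

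Let $\mathcal T$ be the group of upper triangular $m\times m$ matrices with positive diagonal. We have shown that
\begin{align}
\label{eq:triangular}
\omega(BR)=\prod_{j=1}^mR_{jj}^{\,p-b_j(k)}\;\omega(B),\qquad R\in\mathcal T.
\end{align}
In particular $\omega(sB)=s^{c(k)}\omega(B)$. By \eqref{eq:induced}, the orbit contributes a non-negative multiple of $R^{c(k)}$ to the left side of \eqref{eq:ball}. Since $\psi_0>0$, only orbits with optimal profiles carry mass. From now on $k$ is optimal and $b=b(k)$.

\emph{Step 4: identifying the density.} Let $\omega$ be any Radon measure satisfying \eqref{eq:triangular}. For $j\le q$, let $E_j$ be the $\mathcal T$-invariant set on which the first $j-1$ columns are independent and column $j$ is a combination of them, with coefficients $v\in\R^{j-1}$. Use $v$ and the other columns as coordinates on $E_j$. The restriction of $\omega$ is invariant under translations of $v$, so it is the product of $dv$ and a measure on the other columns. Scaling column $j$ by $s$ then multiplies it by $s^{j-1}$. Since $p-b_j\ge j$, this contradicts \eqref{eq:triangular} unless $\omega(E_j)=0$.

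So $\omega$ lives on the matrices whose first $q$ columns are independent. By the QR decomposition, these form a single orbit of $O(p)\times\mathcal T$. The $O(p)$-average of $\omega$ and the measure $P_b(W)\,dW$ transform by the same character of this group. They are therefore proportional.

Apply this to the image of $\omega$ under $W\mapsto g_DW$, which also satisfies \eqref{eq:triangular}, and write $g_0=QR$ with $Q\in O(m)$ and $R\in\mathcal T$. It follows that the $O(p)$-average of the image of $\omega$ under $g$ is a multiple of $P_b(WQ)\,dW$.

\emph{Step 5: applying the weight.} The density $\psi$ is continuous $\Lambda$-almost everywhere. Indeed, in the second alternative of (iii) no optimal profile has $k_1=m$, so $W_1\ne0$ on each orbit with mass. The set of $g$ for which $g_1W_1g_0^{-1}$ has a zero entry is then Haar null, and \eqref{eq:induced} applies.

Hence $\nu^\psi_\epsilon/V(\epsilon)$ converges to $\nu(dW)=\int\psi(\theta)\,\Lambda(d\theta,dW)$. The limit is non-zero by (i), since $\Lambda\ne0$ and $G$ contains the dilations of $\theta$. By (ii), $\nu$ equals its own $O(p)$-average. Step 4 and \eqref{eq:induced} now give \eqref{eq:mixture}, and the $\mu_k$ are finite because $\nu$ is locally finite. The degree of the density is $-\sum_jb_j=c-mp=-\kappa$.

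Finally, \eqref{eq:growth} and (i) show that the measures $\nu^\psi_\epsilon$ are tempered with a common constant, far enough along the subsequence. So $\langle W\rangle$ and the second moments of $W$ converge for each $Y$. Dominated convergence with \eqref{eq:moment} gives convergence of the errors.
\end{proof}

\subsection{The safety criterion}
\label{app:criterion}
For a sequence of exponents $b$, define
\begin{align*}
C_j(b)=b_j(b_j+j+1-p)+\sum_{i>j}b_i.
\end{align*}
Note that $C_j=C_{j+1}$ whenever $b_j=b_{j+1}$. Condition \eqref{eq:criterion} says that $C_1(a)\le0$. The proof uses three lemmas.

\begin{lemma}[Laplacian of a power function]
\label{lem:laplacian}
Let $W\in\R^{p\times k}$ have rank $k$, with QR decomposition $W=OR$, and let $o_1,\dots,o_k$ be the columns of $O$. For $b,z\in\R^k$ and $\zeta=R^{-\top}z$,
\begin{align*}
\nabla_zP_b(W)=-P_b(W)\sum_jb_j\zeta_jo_j,\qquad \Delta_zP_b(W)=P_b(W)\sum_jC_j(b)\,\zeta_j^2.
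\end{align*}
Consequently, if $b_1\ge\dots\ge b_q\ge0$ and all $C_j(b)\le0$, then $P_b$ is matrix superharmonic on $\R^{p\times m}$.
\end{lemma}

\begin{lemma}[One inequality suffices]
\label{lem:one}
Let $h\ge m$. If $C_{j+1}(a)>0$, then $C_j(a)\ge C_{j+1}(a)$.
\end{lemma}

\begin{lemma}[Extreme singular values]
\label{lem:diag}
Let $b_1\ge\dots\ge b_q\ge0$ have consecutive differences in $\{0,1\}$. At $W=\diag(s_1,\dots,s_q)\in\R^{p\times q}$ with all $s_i>0$, there is a doubly stochastic matrix $(w_{ij})$ with positive entries such that
\begin{align*}
\nabla_{e_i}\log\Omega_b=-\frac1{s_i}\Big(\sum_jw_{ij}b_j\Big)e_i,\qquad\frac{\Delta_{e_i}\Omega_b}{\Omega_b}=\frac1{s_i^2}\sum_jw_{ij}C_j(b).
\end{align*}
At $W(t)=\diag(t,1,\dots,1)$, the average $B(t)=\sum_jw_{1j}b_j$ satisfies
\begin{align*}
\limsup_{t\to\infty}B(t)=b_1,\qquad\liminf_{t\to0}B(t)=b_q.
\end{align*}
\end{lemma}

We prove the results of \cref{sec:deep} from these lemmas, and then prove the lemmas.

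\begin{proof}[Proof of \cref{thm:main}]
\emph{Sufficiency.} Suppose $h\ge m$ and $C_1(a)\le0$. By \cref{lem:one}, all $C_j(a)\le0$. By \cref{lem:laplacian}, $P_a$ is matrix superharmonic, and so is its average $\Omega$. Safety follows from \cref{prop:entropy,lem:super}.

If equality held at some $x\ne0$, then $\Omega\,dW$ would be invariant under the translations $uz^\top$ for one $z\ne0$. By orthogonal invariance this would hold for all $z$, so $\Omega$ would be constant. But $\Omega$ has degree $-\kappa$, and $\kappa>0$ when $h\le m+p-2$. This proves both strict inequalities.

\emph{Necessity.} Take $S=I$. If $h<q$, then $W$ has rank less than $q$ for every $\lambda$. Thus $\sum_i\Err_\lambda(e_i)$ is at least the square of the $q$th singular value of $W_*$. This is unbounded over teachers, so the network is unsafe.

Now let $h\ge q$. If $h\ge m$, set $b=(a_1,\dots,a_q)$. If $p\le h<m$, apply \cref{prop:entropy} to the reversed network, and let $b$ be its exponents. In both cases the errors converge to those of a homogeneous density $\Omega$ that depends only on the singular values. On matrices $[W',0]$ with $W'\in\R^{p\times q}$, it is a constant multiple of $\Omega_b(W')$, by \eqref{eq:corner} or by transposition. In particular, $\Omega$ is smooth and positive on matrices of full rank.

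Fix $W_0$ of full rank, and take the teacher $sW_0$. We claim that as $s\to\infty$,
\begin{align}
\label{eq:large}
s^2\,\E\frac{\Delta_xM}{M}\to\frac{\Delta_x\Omega}{\Omega}(W_0),\qquad s^2\,\E\|\nabla_x\log M\|^2\to\|\nabla_x\log\Omega(W_0)\|^2.
\end{align}
By homogeneity, $Y'\mapsto M(sY')$ is proportional to the convolution of $\Omega$ with a Gaussian of variance $T/s^2$. This converges to $\Omega$ in $C^2$ on a neighborhood of $W_0$. Moreover $Y/s\to W_0$, and $Y/s$ leaves the neighborhood with probability exponentially small in $s^2$. The integrands are $O(1+\|Y\|^2)$ by \eqref{eq:moment} and \eqref{eq:tweedie}. This proves \eqref{eq:large}.

By \cref{lem:stein}, the network is therefore unsafe if $\Delta_{e_1}\Omega_b(W(t))>0$ for some $t$. It then loses on large teachers whenever $\sigma^2/T$ is small enough. Two cases remain.

If $h\ge m$ and $C_1(a)>0$, take a sequence $t\to\infty$ with $B(t)\to b_1$. The weights $w_{1j}$ concentrate on the indices with $b_j=b_1$, where $C_j=C_1$. So $\sum_jw_{1j}C_j\to C_1>0$.

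If $p\le h<m$, then $q=p$ and $b_q=m-h\ge1$, so $C_q(b)=b_q(b_q+1)>0$. Take a sequence $t\to0$ with $B(t)\to b_q$. In the same way, $\sum_jw_{1j}C_j\to C_q>0$.
\end{proof}

\begin{proof}[Proof of \cref{prop:square}]
The lowest levels are $p,\dots,m-1,m,m$. So $a_p=0$ and $a_{p-1}=1$, which give $C_p=0$ and $C_{p-1}=1$. By \cref{lem:one}, $C_j\ge1$ for all $j<p$. At $W_0=[W(t),0]$, \cref{lem:diag} gives
\begin{align*}
t^2\frac{\Delta_{e_1}\Omega}{\Omega}\ge\sum_{j<p}w_{1j}\ge\frac{B(t)}{a_1},\qquad t^2\|\nabla_{e_1}\log\Omega\|^2=B(t)^2.
\end{align*}
Here $B(t)$ is positive and takes arbitrarily small values. Choose $t$ with $B(t)<1/a_1$, so that the first quantity exceeds the second. By \eqref{eq:large}, both differences in \cref{lem:stein} are positive for $x=e_1$ and the teacher $sW_0$, once $s$ is large.
\end{proof}

\begin{proof}[Proof of \cref{cor:widths}]
(a) Sufficiency is \cref{prop:two}. The case $h<m$ is unsafe by \cref{thm:main}, and $h=m\ge p$ by \cref{prop:square}. If $h=m<p$, then $C_m(a)=p-m>0$, so $C_1(a)>0$ by \cref{lem:one}.

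(b) If $a_1=0$ there is nothing to prove. Otherwise $l_1\ge h\ge2m$, so $p-1-a_1=l_1-m\ge m$. Since $\kappa\le ma_1$, condition \eqref{eq:criterion} holds.

(c) The cases $h<n$ and $h\ge2n-1$ are immediate. Otherwise the levels are $n,\dots,h-1$ together with $2n-h$ copies of $h$. So $a_1=2n-h-1\ge1$ and $\kappa=a_1(a_1+1)/2$. Condition \eqref{eq:criterion} becomes $3a_1\le2n-3$, which is $3h\ge4n$.
\end{proof}

\begin{proof}[Proof of \cref{lem:laplacian}]
We have $P_b(W+uz^\top)=P_b(W)\,P_b(O+u\zeta^\top)$. Rotate the output space so that $o_j=e_j$. Then
\begin{align*}
G_i(O+u\zeta^\top)=(1+u_{\le i}\cdot\zeta_{\le i})^2+\|\zeta_{\le i}\|^2\|u_{>i}\|^2,
\end{align*}
as one sees by rotating $\zeta_{\le i}$ onto a coordinate axis. At $u=0$, the function $\frac12\log G_i$ has gradient $\sum_{j\le i}\zeta_je_j$ and Laplacian $(p-i-1)\|\zeta_{\le i}\|^2$. Sum these with weights $-(b_i-b_{i+1})$ to get
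\begin{align*}
\nabla_z\log P_b=-\sum_jb_j\zeta_je_j,\qquad\Delta_z\log P_b=-\sum_j\zeta_j^2\Big(b_j(p-j-1)-\sum_{i>j}b_i\Big).
\end{align*}
The formulas follow from $\Delta P/P=\Delta\log P+\|\nabla\log P\|^2$.

For the last claim we may assume $b\ne0$. Let $k$ be the last index with $b_k>0$. Then $P_b$ is a continuous map into $(0,\infty]$ that depends on the first $k$ columns only, and is finite exactly when they are independent. So $u\mapsto P_b(W+uz^\top)$ is smooth with non-positive Laplacian wherever it is finite. Its minimum with any constant is locally superharmonic at every point, and hence superharmonic. Monotone convergence gives the mean value inequality for $P_b$.
\end{proof}

\begin{proof}[Proof of \cref{lem:one}]
In terms of the levels, $C_j=a_j(m+1-l_j)+\sum_{i>j}a_i$. Call $j$ a \emph{repeat} if $l_j=l_{j+1}$. If $j$ is not a repeat, then $a_j=a_{j+1}$ and $C_j=C_{j+1}$. If it is, then $a_j=a_{j+1}+1$ and
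\begin{align*}
C_j-C_{j+1}=\delta_j:=a_{j+1}+m+1-l_j.
\end{align*}
Let $j<j'$ be consecutive repeats. Every integer above a repeated level occurs at least twice in the list of the $n_d+i$, so $l_j\le l_{j'}+1$. Also $a_{j+1}=a_{j'+1}+1$. Hence $\delta_j\ge\delta_{j'}$.

Suppose that $C_{j+1}>0$, and that $j$ is a repeat with $\delta_j<0$. Then $\delta_i<0$ for all repeats $i\ge j$, so $C_m=(p-l_m)(m+1-l_m)>0$. Since $l_m=\min(p,h)$ and $h\ge m$, this forces $l_m=m<p$. The integer $p$ then occurs at least twice in the list, so the largest repeat $i$ has $l_i\le p$. It also has $a_{i+1}=a_m=p-m$. Therefore $\delta_i=p+1-l_i>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of \cref{lem:diag}]
Write $WQ=OR$, and apply \cref{lem:laplacian} at $WQ$ with $z=Q^\top e_i$. From $R^\top O^\top e_i=s_iQ^\top e_i$ we get $\zeta_j=(o_j\cdot e_i)/s_i$. Let $w_{ij}$ be the mean of $(o_j\cdot e_i)^2$ under the probability measure proportional to $P_b(WQ)\,dQ$. The $o_j$ form an orthonormal basis of the span of $e_1,\dots,e_q$, so $(w_{ij})$ is doubly stochastic. Its entries are positive, because each integrand equals one at a suitable permutation matrix $Q$.

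Averaging gives the formula for the Laplacian and for the $e_i$-component of the gradient. The other components vanish. Indeed, changing the signs of row $i$ and column $i$ preserves $W$ and $\Omega_b$, and reverses $ue_i^\top$ for $u\perp e_i$.

For the limits, put $v=Q^\top e_1$, which is uniform on the sphere. Then $G_i(W(t)Q)=t^2\|v_{\le i}\|^2+\|v_{>i}\|^2$. So $G_q=t^2$, and for $i<q$ and $0<\delta<1$,
\begin{align*}
G_i^{1/2}&\ge\max(1,t|v_i|)\ge(t|v_i|)^{1-\delta}&&(t\ge1),\\
G_i^{1/2}&\ge\max(t,|v_{i+1}|)\ge t^\delta|v_{i+1}|^{1-\delta}&&(t\le1).
\end{align*}
The differences $b_i-b_{i+1}$ are at most one for $i<q$, and $\prod_i|v_i|^{-(1-\delta)}$ is integrable on the sphere. Hence
\begin{align*}
\Omega_b(W(t))\le C_\delta\,t^{-(1-\delta)b_1}\quad(t\ge1),\qquad\Omega_b(W(t))\le C_\delta\,t^{-b_q-\delta b_1}\quad(t\le1).
\end{align*}
Now $B(t)=-t\frac{d}{dt}\log\Omega_b(W(t))$ lies in $[b_q,b_1]$. If it stayed away from $b_1$ as $t\to\infty$, or from $b_q$ as $t\to0$, integration would contradict these bounds for small $\delta$.
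\end{proof}

\subsection{Other regularizers and leaky ReLU networks}
\label{app:general}

\begin{proof}[Proof of \cref{thm:general}]
We show that each $P_b$ in \eqref{eq:mixture} is matrix superharmonic. Let $k$ be optimal and $b=b(k)$. Optimality implies $n_d+k_d-1\le n_{d'}+k_{d'}$ for all $d'$, whenever $k_d>0$. Between consecutive non-empty blocks $d<d'$, the exponent $b_j$ drops by $n_{d'}+k_{d'}-n_d\ge0$. On the last non-empty block $d$, it equals $p-n_d$. This is zero if $d=D$, and is otherwise non-negative by the same inequality with $d'=D$. So $b$ is non-increasing and non-negative.

On block $D$ we have $b_j=C_j=0$. If $j$ is in block $d<D$, at most $m-k_D-j$ later exponents are non-zero, and none exceeds $b_j$. Hence
\begin{align*}
C_j(b)\le b_j\,(m+1-n_d+r_d-k_D).
\end{align*}
When $D=2$ we have $r_1=k_2$, so this is non-positive for $h\ge m+1$. At any depth $r_d\le m-1$, so it is non-positive for $h\ge2m$. By \cref{lem:laplacian}, every limit point in \cref{lem:limit} has a matrix superharmonic density.

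Choose a sequence $\epsilon\to0$ that realizes the upper limit in question, pass to a limit point $\nu$, and apply \cref{lem:super}. If equality held for a whole basis of test inputs, $\nu$ would be translation invariant. This is impossible when $h\le m+p-2$, since its density then has degree $-\kappa<0$.
\end{proof}

\begin{proof}[Proof of \cref{cor:leaky}]
Give all weights standard Gaussian entries, and let $F_l\in\R^{h_l\times m}$ hold the activations of layer $l$ on the training inputs. By homogeneity, the prior law of the fitted values under weight decay $\lambda$ is that of $A_{L+1}F_L/\epsilon$, with $\epsilon=(\lambda/T)^{(L+1)/2}$. We apply \cref{thm:general} with $D=2$, $(W_1,W_2)=(F_L,A_{L+1})$ and $X=I_m$. Its conditions on the widths, including the one in (iii), hold by assumption.

It remains to show that each $F_l$ has a bounded, rapidly decaying density, which is bounded away from zero near the origin and continuous where no entry vanishes. The map $\phi$ is a bijection that is linear on each half-line. So it suffices that the preactivation of layer $l$ has a positive, continuous, rapidly decaying density.

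For $l=1$ the preactivation is a non-degenerate Gaussian, because the inputs are independent. Given the claim for $F_l$, the preactivation $Z=A_{l+1}F_l$ has density
\begin{align*}
\E\Big[\det(2\pi K)^{-h_{l+1}/2}\,e^{-\Tr(ZK^{-1}Z^\top)/2}\Big],\qquad K=F_l^\top F_l.
\end{align*}
For every $s$, the exponential is at most $C_s(1+\|F_l\|)^s(1+\|Z\|)^{-s}$. As a function of $F_l$, the determinant factor is homogeneous, and it is locally integrable because $h_{l+1}\le h_l-m$. Its product with $(1+\|F_l\|)^s$ therefore has finite mean. This gives rapid decay, and continuity follows by dominated convergence. Positivity is clear.
\end{proof}

\subsection{Low-rank teachers}
\label{app:rank}

\begin{proof}[Proof of \cref{thm:rank}]
By \cref{prop:entropy} we may work with $\nu=\Omega\,dW$, and by homogeneity we may take $\sigma=T=1$. Let $\Pi$ be the orthogonal projection onto the complement of the top $r$ right singular vectors of $W_*$. Put $n_\Pi=p(m-r)$, so that $\E\|Y\Pi\|^2=n_\Pi+\tau_r$.

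At a matrix $W$ of full rank, \cref{lem:diag} and orthogonal invariance show that $-W^\top\nabla\log\Omega(W)$ is symmetric. Its eigenvalues are $\sum_jw_{ij}a_j$ for $i\le q$, together with $m-q$ zeros. They sum to $\kappa$. Since $(w_{ij})$ is doubly stochastic, any $r$ of them sum to at most $a_1+\dots+a_r$. Hence $\Tr(\Pi W^\top\nabla\log\Omega)\le-\kappa_r$, and
\begin{align*}
\Omega(We^{t\Pi})\le e^{-\kappa_rt}\,\Omega(W)\qquad(t\ge0).
\end{align*}
A change of variables then gives
\begin{align*}
\int e^{-\|We^{-t\Pi}-Y\|^2/2}\,\Omega(W)\,dW\le e^{(n_\Pi-\kappa_r)t}M(Y),
\end{align*}
with equality at $t=0$. Differentiating there,
\begin{align}
\label{eq:virial}
\big\langle\Tr\big((W-Y)^\top W\Pi\big)\big\rangle\le n_\Pi-\kappa_r.
\end{align}

Let $\Gamma=\langle W-Y\rangle\Pi$, and let $A$ be the sum of $-\Delta_xM/M$ over an orthonormal basis of the range of $\Pi$. The network is safe, so $\Delta_xM\le0$ for all $x$, and $A\ge0$. By \eqref{eq:tweedie}, $\langle\|(W-Y)\Pi\|^2\rangle=n_\Pi-A$. Subtracting this from \eqref{eq:virial} gives $\Tr(\Gamma^\top Y\Pi)\le A-\kappa_r$. So for $0\le s\le1$,
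\begin{align*}
2A+\|\Gamma\|^2\ge2sA-2s\Tr(\Gamma^\top Y\Pi)-s^2\|Y\Pi\|^2\ge2s\kappa_r-s^2\|Y\Pi\|^2.
\end{align*}
Sum the second identity of \cref{lem:stein} over an orthonormal basis adapted to $\Pi$. The directions in the kernel of $\Pi$ contribute non-negative gains, so
\begin{align*}
mp-\E\|\langle W\rangle-W_*\|^2\ge\E\big[2A+\|\Gamma\|^2\big]\ge2s\kappa_r-s^2(n_\Pi+\tau_r).
\end{align*}
The right side is largest at $s=\kappa_r/(n_\Pi+\tau_r)$, which is at most one because every $a_j\le p$. This proves the first bound. For the second, compare with $s=1$ and use $\kappa_r\ge(m-r)a_m\ge(m-r)(p-h)$.
\end{proof}

\end{document}
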